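\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\M}{\mathcal{M}}
\newcommand{\hM}{\widehat{\mathcal{M}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\hP}{\widehat{\mathcal{P}}}
\newcommand{\Qq}{\mathcal{Q}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\LARGE\bf Optimal Rates for Exterior Derivatives\\[4pt] and Hodge Laplacians from Point Clouds}

\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
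We approximate the exterior derivative and the Hodge Laplacian of an unknown closed $d$-dimensional submanifold of $\R^n$ from $N$ random points. The manifold has bounded $C^s$ geometry, and the unknown sampling density need only be bounded below. For forms of class $C^r$, $2\le r\le s$, our exterior derivative has uniform error $O((\log N/N)^{(r-1)/d})$, which is minimax optimal. For $s\ge4$ and in every degree, the associated Hodge-Laplacian matrix recovers each eigenvalue with error $O((\log N/N)^{s/d})$, and it recovers the eigenforms and the Hodge diffusion maps with error $O((\log N/N)^{(s-1)/d})$. The exponent $s/d$ cannot be improved by any estimator, near any manifold, for any nonzero eigenvalue.
\end{abstract}

\noindent\textbf{Mathematics Subject Classification:} Primary: 62R30, 58J50; Secondary: 58A14, 62C20, 65N25.

\section{Introduction}

Spectral methods in manifold learning represent a dataset through the eigenvectors of a matrix that imitates a differential operator. For Diffusion Maps \cite{CL06} this is the Laplace--Beltrami operator, and for Vector Diffusion Maps \cite{SW12} it is the connection Laplacian. To detect cohomology in all degrees one needs the Hodge Laplacian, and therefore the exterior derivative.

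Almeida Gomez and Duque Franco \cite{AD25} introduced Hodge Diffusion Maps for this purpose. Their main result, \cite[Theorem 3.1]{AD25}, shows that a Gaussian integral operator of bandwidth $t$, after normalization, approximates the exterior derivative with error $O(t^f)$, where their constraints force $f<4/(d+2)$. It uses exact integrals and exact tangent spaces, and it does not control the spectrum of the resulting matrix. Their later paper \cite{AD26} quotes an error of order $(\log\log N)^{-1/2}$ for the earlier approach. It obtains the pointwise rate $N^{-2/(d+6)}$, under uniform sampling, for an operator that differs from the Hodge Laplacian by curvature terms.

The strongest spectral result in arbitrary degree that we know of is due to L\^e \cite{Le26}. For uniform samples on an orientable $C^4$ manifold with $d\ge3$, L\^e proves consistency, compact Mosco convergence and recovery of the harmonic forms, using a kernel with bias $O(N^{-1/(2d)})$. Lee and Maggs \cite{LM26} prove one-sided eigenvalue bounds for Vietoris--Rips complexes, and \cite{LWZ25} estimates the Dirichlet form of the up-Laplacian. Methods for $1$-forms appear in \cite{BG20,PH24,LYJ24}, and high-order eigenvalue estimates for functions in \cite{DGS21}. Minimax rates are known for density-weighted Laplacians on functions \cite{GLV25,CD25}, a different problem in which the target depends on the sampling density.

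In this work we determine how accurately the exterior derivative and the Hodge spectrum can be learned. The contributions are the following.
\begin{itemize}
\item We keep the algebraic form of the estimator in \cite{AD25} and change its kernel. The result is a finite-sample bound, with estimated tangent spaces, that holds uniformly over points and forms. A lower bound matches it, including the logarithm (Theorem~\ref{thm:d}).
\item We construct a Hodge-Laplacian matrix whose eigenvalues converge at the rate $(\log N/N)^{s/d}$, with no spurious modes (Theorem~\ref{thm:spec}). All dimensions and degrees are allowed, and we assume neither orientability nor continuity of the density. Bounds on four derivatives already give $(\log N/N)^{4/d}$. In the smooth setting of \cite{AD25}, every polynomial rate is attained.
\item We prove that the exponent $s/d$ is optimal, even if the manifold is known to be close to a given one and the density close to uniform (Theorem~\ref{thm:lower}).
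\end{itemize}

Several ingredients are borrowed. Local polynomial fits are standard for scattered data and for manifolds \cite{We05,LZ13,AL19,SL20}, and for functions the upper bound in Theorem~\ref{thm:d} is an estimate of this familiar kind. We glue the fits into a zero set as in \cite{FMN16}, and we use a partition-of-unity Galerkin space \cite{MB96} with the classical eigenvalue analysis \cite{BO91}. That the metric of an approximate manifold is one order more accurate than its tangent planes is used in \cite{De09,ABL23}. Stability of the Hodge spectrum under uniform changes of the metric is due to Dodziuk \cite{Do82}, and our proof of the version needed here uses the mixed formulation of \cite{AFW10,HS12}. The priors in Theorem~\ref{thm:lower} adapt the moment matching used for support-size estimation in \cite{WY19}.

Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:d} constructs the exterior derivative, and Section~\ref{sec:mat} puts it in matrix form. Section~\ref{sec:hodge} treats the Hodge Laplacian, and Section~\ref{sec:con} lists what remains open. The main proofs are in Appendices~\ref{app:d}, \ref{app:spec} and~\ref{app:lower}.

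\section{Preliminaries}\label{sec:pre}

\subsection{Manifolds and samples}

Fix integers $1\le d<n$ and $s\ge2$, and a number $L\ge1$. Let $\mathcal C(s,L)$ be the class of closed smooth $d$-dimensional submanifolds $\M\subset\R^n$ with $\Vol(\M)\le L$ and with the following property. For each $x\in\M$ there is a map $\gamma_x$ from the ball of radius $1/L$ in $T_x\M$ to $T_x\M^\perp$, with
\[
\gamma_x(0)=0,\qquad D\gamma_x(0)=0,\qquad\|\gamma_x\|_{C^s}\le L,
\]
such that the image of $\psi_x(u)=x+u+\gamma_x(u)$ lies in $\M$ and contains $\M\cap B(x,1/L)$. For every $s$, each closed smooth submanifold belongs to such a class. Unless stated otherwise, the positive constants $C,c,h_0$ depend only on $n,s,L$. The integers $d$ and $s$ are inputs of the method.

A finite set $X\subset\M$ is \emph{$h$-dense} if every point of $\M$ is within Euclidean distance $h$ of $X$. Our upper bounds are deterministic statements about such sets. They apply to random samples through the following standard fact.

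\begin{lem}\label{lem:dense}
Let $X$ consist of $N$ independent points with density $q\ge q_0>0$ on $\M\in\mathcal C(s,L)$. There is $C_1=C_1(n,L,q_0)$ such that, for large $N$, with probability at least $1-1/N$ the set $X$ is $h_N$-dense, where $h_N=C_1(\log N/N)^{1/d}$.
\end{lem}
\begin{proof}
For $h\le c$, the sets $\M\cap B(x,h/2)$, $x\in\M$, have volume comparable to $h^d$. Hence $Ch_N^{-d}\le N$ of them cover $\M$ when $h=h_N$. Each misses $X$ with probability at most $\exp(-cq_0Nh_N^d)\le N^{-2}$.
\end{proof}

\subsection{Differential arrays and Hodge Laplacians}

Following \cite{AD25}, we view a $k$-form as a \emph{differential array}, that is, a map $W=\sum_IW_Ie_I:\M\to\bigwedge^k\R^n$ with $W(x)\in\bigwedge^kT_x\M$. The standard $k$-vectors $e_I$ are taken to be orthonormal. The norms of $C^r$ and $H^r$ are those of the scalar components $W_I$. We write $\Pp_x$ for the orthogonal projection onto $T_x\M$ and for its multiplicative extension to $\bigwedge\R^n$, and $\Qq_x$ for the projection of $\R^n$ onto $T_x\M^\perp$. The form $\Pp e_I$ is the restriction of a constant form, so it is closed. Therefore
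\begin{equation}\label{eq:dW}
\dd W(x)=\Pp_x\sum_I\nabla_{\M}W_I(x)\wedge e_I .
\end{equation}
Let $g$ be the induced metric and $\dd^*$ the adjoint of $\dd$ with respect to the volume measure. The Hodge Laplacian on $k$-forms is $\Delta=\dd^*\dd+\dd\dd^*$. Its eigenvalues, with multiplicity, are $\lambda_1\le\lambda_2\le\cdots$, and the dimension of its kernel is the Betti number $b_k$.

\subsection{The Gaussian operator}

The operator studied in \cite{AD25} is
\[
\mathbf P_tW(x)=\frac{\int_\M(y-x)\wedge(W(y)-W(x))\,e^{-|y-x|^2/2t^2}q(y)\,d\!\Vol(y)}{\int_\M e^{-|y-x|^2/2t^2}q(y)\,d\!\Vol(y)}.
\]
The usual parity argument \cite{CL06} gives its exact order. It also shows that higher orders require another kernel.

\begin{prop}
If $W$ and $q>0$ are smooth, then $t^{-2}\Pp_x\mathbf P_tW(x)=\dd W(x)+O(t^2)$ uniformly in $x$. The exponent $2$ is sharp.
\end{prop}
\begin{proof}
The contribution from outside the chart $\psi_x$ is exponentially small. For $y=\psi_x(tv)$ we have $\Pp_x(y-x)=tv$ and $0\le|y-x|^2-t^2|v|^2\le Ct^4|v|^4$. The projected integrand and the weighted measure are therefore
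\begin{gather*}
tv\wedge\Pp_x\big(t\,\partial_vW(x)+t^2W_2(v)+O(t^3|v|^3)\big),\\
t^de^{-|v|^2/2}\big(q(x)+t\,\partial_vq(x)+O(t^2|v|^2+t^2|v|^4)\big)\,dv,
\end{gather*}
with $W_2$ a homogeneous quadratic. In both integrals the terms of relative order $t$ are odd, and \eqref{eq:dW} identifies the leading term. On the unit circle with constant $q$ and $W=\sin\theta$, integration by parts gives at $\theta=0$ the value $\int\cos\theta\,e^{\cos\theta/t^2}d\theta\big/\int e^{\cos\theta/t^2}d\theta=1-t^2/2+O(t^4)$.
\end{proof}

\section{Exterior derivative approximation}\label{sec:d}

\subsection{Local polynomials and the reconstructed manifold}\label{sec:steps}

Put $A=16s^2$. Fix a smooth $\chi:\R^n\to[0,1]$ with $\chi(z)=1$ for $|z|\le1$ and $\chi(z)=0$ for $|z|\ge2$. Given $X$ and $h$, carry out the following steps.

\begin{enumerate}
\item \textbf{Nodes.} Choose a maximal subset $x_1,\dots,x_m$ of $X$ with mutual distances at least $h$. Let $\mathcal N_i=\{j:|x_j-x_i|\le Ah\}$.

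\item \textbf{Local PCA.} Let $V_i$ be a $d$-dimensional subspace minimizing $\sum_{j\in\mathcal N_i}\operatorname{dist}(x_j-x_i,V_i)^2$. Let $P_i$ and $Q_i$ be the projections onto $V_i$ and $V_i^\perp$, and put $u_{ij}=P_i(x_j-x_i)$.

\item \textbf{Local fits.} Given values $(z_j)_{j\in\mathcal N_i}$, minimize $\sum_j|p(u_{ij})-z_j|^2$ over the polynomials $p$ on $V_i$ of degree at most $s-1$ with $p(0)=z_i$. Write the minimizer as $\sum_j\ell_{ij}(u)z_j$, with $\ell_{ij}=0$ for $j\notin\mathcal N_i$. Put
\[
p_i(u)=\sum_j\ell_{ij}(u)\,Q_i(x_j-x_i),\qquad F_i(y)=Q_i(y-x_i)-p_i(P_i(y-x_i)).
\]

\item \textbf{Partition of unity.} On $U=\bigcup_iB(x_i,3h)$ define
\[
\tilde\rho_i(y)=\chi\Big(\frac{y-x_i}{3h}\Big)\prod_{j\ne i}\Big(1-\chi\Big(\frac{4(y-x_j)}h\Big)\Big),\qquad\rho_i=\frac{\tilde\rho_i}{\sum_j\tilde\rho_j},
\]
\[
a_j(y)=\sum_i\rho_i(y)\,\ell_{ij}(P_i(y-x_i)).
\]

\item \textbf{Gluing.} Let $F=\sum_i\rho_iF_i$. Let $Q(y)$ be the spectral projection of $\sum_i\rho_i(y)Q_i$ for the eigenvalues above $1/2$. Set
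\[
\hM=\{y\in U:Q(y)F(y)=0\}.
\]
\end{enumerate}

\begin{prop}\label{prop:geo}
Let $X$ be $h$-dense in $\M\in\mathcal C(s,L)$, with $h\le h_0$. Then the steps above are well defined, $\sum_ja_j=1$, and $a_j(x_i)=\delta_{ij}$. The set $\hM$ is a closed smooth $d$-dimensional submanifold, and inside $B(x_i,h/4)$ it coincides with $\{x_i+u+p_i(u):u\in V_i\}$. The nearest-point projection onto $\M$ restricts to a diffeomorphism $\pi:\hM\to\M$. Its inverse $\Phi$ and the induced metric $\hat g$ of $\hM$ satisfy
\begin{equation}\label{eq:Phi}
|\Phi(x)-x|\le Ch^s,\qquad|D\Phi_xv-v|\le Ch^{s-1}|v|,\qquad|\Phi^*\hat g-g|\le Ch^s.
\end{equation}
\end{prop}

\subsection{The estimator and its error}

Let $\hP_y$ be the projection onto $\bigwedge T_y\hM$. For $x\in\M$, let $\hat x$ be a point of $\hM$ nearest to $x$, and define
\[
\mathbf D_kW(x)=\hP_{\hat x}\sum_j\nabla a_j(\hat x)\wedge W(x_j).
\]
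This depends only on $x$, on the sample, and on the sampled values of $W$. At a node it requires only Steps 1--3, since there
\begin{equation}\label{eq:node}
\mathbf D_kW(x_i)=\hP_{x_i}\sum_{j\in\mathcal N_i}K_{ij}\wedge\big(W(x_j)-W(x_i)\big),\qquad K_{ij}=\nabla\ell_{ij}(0),
\end{equation}
and $T_{x_i}\hM$ is the graph of $Dp_i(0)$. Formula \eqref{eq:node} is the sample formula of \cite{AD25} with $K_{ij}$ in place of the Gaussian kernel.

\begin{thm}\label{thm:d}
Let $\M\in\mathcal C(s,L)$, and let $2\le r\le s$ and $0\le k<d$ be integers.
\begin{enumerate}
\item[(a)] If $X$ is $h$-dense and $h\le h_0$, then every $k$-differential array $W$ of class $C^r$ satisfies
\[
\sup_{x\in\M}|\mathbf D_kW(x)-\dd W(x)|\le Ch^{r-1}\|W\|_{C^r}.
\]
In the setting of Lemma~\ref{lem:dense}, with probability at least $1-1/N$, the error is thus $O((\log N/N)^{(r-1)/d})\|W\|_{C^r}$ for all $W$ simultaneously.
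\item[(b)] Suppose that $\M$ is known and that the $N$ points are independent and uniform. There is $c=c(\M,r)>0$ such that all estimators $\widetilde D_N$ based on the points and the values of $W$ at them satisfy
\[
\lim_{N\to\infty}\ \sup_{\|W\|_{C^r}\le1}\mathbb P\Big(\sup_\M|\widetilde D_N-\dd W|\ge c\,(\log N/N)^{(r-1)/d}\Big)=1 .
\]
\end{enumerate}
\end{thm}

\section{Matrix-based computations}\label{sec:mat}

\subsection{The exterior derivative matrix}

Choose an orthonormal basis $O_1(x_i),\dots,O_d(x_i)$ of $T_{x_i}\hM$. For an increasing multi-index $J$, let $O_J(x_i)$ be the corresponding wedge product. Define a block matrix by
\[
\mathbf{ED}_k(i,j)_{I,J}=\ip{O_I(x_i)}{K_{ij}\wedge O_J(x_j)},\qquad|I|=k+1,\quad|J|=k .
\]
Each entry is a determinant of order $k+1$. We apply this matrix to the coefficients $\ip{W(x_j)}{O_J(x_j)}$. Since $\sum_jK_{ij}=0$, the result is \eqref{eq:node} with each $W(x_j)$ replaced by $\hP_{x_j}W(x_j)$.

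This replacement preserves the bound in Theorem~\ref{thm:d}(a). Indeed, $\Phi(x_j)=x_j$, so by \eqref{eq:Phi} the discarded part has size $O(h^{s-1})|W(x_j)|$. It is annihilated by $\hP_{x_j}$. For $j\in\mathcal N_i$ we have $\|\hP_{x_i}-\hP_{x_j}\|\le Ch$, and $|K_{ij}|\le C/h$ by Lemma~\ref{lem:fit}. The total change is therefore $O(h^{s-1})\|W\|_{C^0}$.

\subsection{The Hodge-Laplacian matrix}

For $0\le k\le d$ and $\alpha=(j,J)$ with $|J|=k$, consider the smooth $k$-form
\[
\varphi_\alpha(y)=a_j(y)\,\hP_yO_J(x_j),\qquad y\in\hM .
\]
These forms are linearly independent because $a_j(x_i)=\delta_{ij}$. The columns of $\mathbf{ED}_k$ are exactly the nodal values of the forms $\dd\varphi_\alpha$. With inner products in $L^2(\hM)$, set
\[
\mathbf G_{\alpha\beta}=\ip{\varphi_\alpha}{\varphi_\beta},\qquad
\mathbf S_{\alpha\beta}=\ip{\dd\varphi_\alpha}{\dd\varphi_\beta}+\ip{\dd^*\varphi_\alpha}{\dd^*\varphi_\beta},\qquad
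\mathbf H_k=\mathbf G^{-1}\mathbf S .
\]
The matrices $\mathbf G$ and $\mathbf S$ are symmetric, have order $m\binom dk\le N\binom dk$, and have at most $C$ nonzero entries per row. Their entries are integrals of known functions over the known manifold $\hM$, and we regard them as computed exactly. In \cite{AD25} the energy is a sum over the sample points. Integrating it between the points as well is what excludes spurious eigenvalues here.

\section{Hodge Laplacians and Hodge Diffusion Maps}\label{sec:hodge}

\subsection{Spectral approximation}

Let $\hat\lambda_1\le\hat\lambda_2\le\cdots$ be the eigenvalues of $\mathbf H_k$, with $\hat\lambda_l=\infty$ for $l>m\binom dk$. Choose $\mathbf G$-orthonormal eigenvectors $\mathbf b_l$, and put $\hat\omega_l=\sum_\alpha\mathbf b_l(\alpha)\varphi_\alpha$. The $i$-th block of $\mathbf b_l$ lists the coordinates of $\hat\omega_l(x_i)$.

\begin{thm}\label{thm:spec}
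Let $s\ge4$, $\Lambda\ge1$ and $0\le k\le d$. There are $C$ and $h_0$, depending only on $n,s,L,\Lambda$, such that the following hold whenever $X$ is $h$-dense in $\M\in\mathcal C(s,L)$ and $h\le h_0$.
\begin{enumerate}
\item[(a)] If $\min\{\lambda_l,\hat\lambda_l\}\le\Lambda$, then $|\hat\lambda_l-\lambda_l|\le Ch^s$.
\item[(b)] Let $\Delta\omega=\lambda\omega$, with $\lambda\le\Lambda$ and $\|\omega\|_{L^2}=1$, and let $0<\eta\le1$. Then some $v\in\operatorname{span}\{\hat\omega_l:|\hat\lambda_l-\lambda|<\eta\}$ satisfies
\[
\|v\circ\Phi-\omega\|_{L^2(\M;\bigwedge^k\R^n)}\le Ch^{s-1}/\eta .
\]
\end{enumerate}
In the setting of Lemma~\ref{lem:dense}, both statements hold with $h=C_1(\log N/N)^{1/d}$, with probability at least $1-1/N$.
\end{thm}

In particular, for fixed $\M$ and small $h$, exactly $b_k$ eigenvalues of $\mathbf H_k$ lie in $[0,h]$.

\subsection{Hodge Diffusion Maps and the Hodge diffusion distance}

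As in \cite{AD25}, we embed the data through pointwise inner products of eigenforms. That paper uses the largest eigenvalues of its matrix. We use the smallest ones, with heat weights as in \cite{SW12}, because these have a continuum limit. For a time $t>0$ and a truncation level $m_0$, let
\[
\mathcal E(x)=\Big[e^{-t(\lambda_l+\lambda_{l'})/2}\ip{\omega_l(x)}{\omega_{l'}(x)}\Big]_{l,l'\le m_0},
\]
where the $\omega_l$ are orthonormal eigenforms. Define $\widehat{\mathcal E}$ on $\hM$ in the same way from the pairs $(\hat\lambda_l,\hat\omega_l)$.

\begin{cor}
Fix $\M$, $k$, $m_0$ and $s\ge4$. For $h$-dense $X$ and small $h$, the $\omega_l$ can be chosen so that
\[
\max_{l\le m_0}\|\hat\omega_l\circ\Phi-\omega_l\|_{L^2(\M)}+\|\widehat{\mathcal E}\circ\Phi-\mathcal E\|_{L^1(\M)}\le C(\M,m_0,s)\,h^{s-1}.
\]
The distance $|\mathcal E(x)-\mathcal E(y)|$ is recovered at the same rate in $L^1(\M\times\M)$.
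\end{cor}
\begin{proof}
Fix one of the eigenvalues $\lambda_1,\dots,\lambda_{m_0}$, and take $\eta\le1$ less than half its distance to the rest of the spectrum. By Theorem~\ref{thm:spec}(a), the span in part (b) has the same dimension as the eigenspace. Apply (b) to an orthonormal basis of the eigenspace. By \eqref{eq:Phi}, the approximants have Gram matrix $\Id+O(h^{s-1})$. They therefore form a basis of the span, and the matrix expressing the $\hat\omega_l$ in this basis is within $O(h^{s-1})$ of an orthogonal matrix. Rotating the eigenbasis by that matrix bounds the first term. The remaining claims follow from the Cauchy--Schwarz and triangle inequalities.
\end{proof}

\subsection{Optimality of the eigenvalue rate}

An eigenvalue is a global quantity. A single bump of width $N^{-1/d}$ hidden between the sample points has too small an effect on it to give the exponent $s/d$. We hide many bumps at once by correlating them with the sampling density.

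Given a closed smooth submanifold $\M_0$, let $\mathcal U_\varepsilon$ be the set of pairs $(\M,q)$ such that $\M=\Psi(\M_0)$ for a smooth embedding $\Psi$ with $\|\Psi-\mathrm{id}\|_{C^s}\le\varepsilon$, and $q$ is a probability density on $\M$ with $|q\Vol(\M)-1|\le\varepsilon$. For small $\varepsilon$ these pairs have common constants $L$ and $q_0$, so Theorem~\ref{thm:spec} applies to them uniformly when $s\ge4$.

\begin{thm}\label{thm:lower}
Let $s\ge3$ and $0<\varepsilon<1$. Let $\M_0\subset\R^n$ be any closed smooth $d$-dimensional submanifold, and fix a degree $k$ and an index $l$ with $\lambda_l(\M_0)>0$. Then
\[
\liminf_{N\to\infty}\ \inf_{\tilde\lambda}\ \sup_{(\M,q)\in\mathcal U_\varepsilon}\mathbb P\big(|\tilde\lambda-\lambda_l(\M)|>N^{-s/d-\varepsilon}\big)\ge\frac12,
\]
where $\tilde\lambda$ ranges over all estimators based on $N$ independent points with density $q$.
\end{thm}

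\section{Conclusions and future directions}\label{sec:con}

With a polynomial-reproducing kernel, the exterior derivative of \cite{AD25} attains the minimax rate, and the associated Hodge-Laplacian matrix attains the optimal eigenvalue exponent in every degree.

Several questions remain. The two eigenvalue bounds agree only up to a factor $N^{o(1)}$. The lower bound uses densities with no uniform smoothness, so a better exponent may be possible for exactly uniform samples. We have not proved that the eigenform rate is optimal. Finally, our samples lie exactly on the manifold, and we have not studied quadrature or performed numerical experiments.

\appendix

\section{Proofs of Proposition \ref{prop:geo} and Theorem \ref{thm:d}}\label{app:d}

Every point of $\M$ is within $2h$ of a node. Since the nodes are $h$-separated, a ball of radius $O(h)$ contains $O(1)$ of them.

If $|y-x_j|<h/2$ for some $j$, then $\tilde\rho_j(y)=1$. For any other $y\in U$, all the products in Step 4 equal one, and again some $\tilde\rho_i(y)=1$. Hence $\sum_j\tilde\rho_j\ge1$ on $U$, and
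\begin{equation}\label{eq:rho}
\rho_i=1\text{ on }B(x_i,h/4),\qquad\rho_i=0\text{ off }B(x_i,6h),\qquad|D^a\rho_i|\le C_ah^{-a}.
\end{equation}

Suppose that the projection $P_V$ onto a $d$-plane $V$ satisfies $\|P_V-\Pp_{x_i}\|=O(h)$. By the inverse function theorem, $\M$ is then, near $x_i$, a graph over a ball of radius $c$ in $V$. The graph map has bounded $C^s$ norm, vanishes at $0$, and has differential $O(h)$ there. Part (i) of the next lemma allows $V=V_i$, and in that case we call the graph map $\gamma_i$.

\begin{lem}\label{lem:fit}
For $h\le h_0$ the following hold.
\begin{enumerate}
\item[(i)] $\|P_i-\Pp_{x_i}\|\le Ch$.
\item[(ii)] The fit in Step 3 is unique and reproduces polynomials of degree at most $s-1$. Moreover, $|D^a\ell_{ij}(u)|\le C_ah^{-a}$ for $|u|\le Ah$ and all $a\ge0$.
\item[(iii)] If $f$ is of class $C^r$ on $\{|u|\le Ah\}\subset V_i$, with $1\le r\le s$, then on this ball
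\[
\Big|D^a\Big(f-\sum_j\ell_{ij}f(u_{ij})\Big)\Big|\le Ch^{r-a}\sup|D^rf|,\qquad0\le a\le r.
\]
\end{enumerate}
\end{lem}
\begin{proof}
Let $V$ be as above, and let $B\subset V$ be the closed ball of radius $Ah/2$. We claim that every real polynomial $p$ of degree at most $s-1$ satisfies
\begin{equation}\label{eq:norming}
\max_B|p|\le2\max_{j\in\mathcal N_i}|p(P_V(x_j-x_i))| .
\end{equation}
Let $u^*$ maximize $|p|$ on $B$. Choose $u'$ with $|u'-u^*|\le2h$ and $|u'|\le Ah/2-2h$, and choose a node $x_j$ within $2h$ of the point of $\M$ above $u'$. Then $j\in\mathcal N_i$, and $P_V(x_j-x_i)$ lies in $B$, within $4h$ of $u^*$. Markov's inequality on a ball \cite{Ke28} gives $|\nabla p|\le(s-1)^2(Ah/2)^{-1}|p(u^*)|\le|p(u^*)|/(8h)$ on $B$. This proves \eqref{eq:norming}.

Comparing $V_i$ with $T_{x_i}\M$ in Step 2 gives $|Q_i(x_j-x_i)|\le Ch^2$ for $j\in\mathcal N_i$. Hence $|Q_i\Pp_{x_i}(x_j-x_i)|\le Ch^2$. Apply \eqref{eq:norming}, with $V=T_{x_i}\M$, to the components of $v\mapsto Q_iv$. We get $\|Q_i\Pp_{x_i}\|\le Ch$, which is (i) because the two planes have the same dimension.

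Now \eqref{eq:norming} holds for $V=V_i$, and this gives uniqueness and reproduction. For the fitted $p$, the vector $(p(u_{ij})-z_i)_j$ is an orthogonal projection of $(z_j-z_i)_j$. Thus $\max_B|p|\le C\max_j|z_j|$, and (ii) follows by scaling and equivalence of norms on polynomials. For (iii), subtract from $f$ its Taylor polynomial of degree $r-1$ and use (ii).
\end{proof}

\begin{lem}\label{lem:graph}
For each $x\in\M$ there is a smooth map $\hat\gamma_x:\{u\in T_x\M:|u|<4Ah\}\to T_x\M^\perp$ such that $\{x+u+\hat\gamma_x(u)\}$ lies in $\hM$ and contains $\hM\cap B(x,4Ah)$, and
\[
|D^a(\hat\gamma_x-\gamma_x)|\le Ch^{s-a},\qquad0\le a\le s .
\]
\end{lem}
\begin{proof}
We work in $U\cap B(x,8Ah)$. The indices $i$ that contribute there satisfy $\|Q_i-\Qq_x\|\le Ch$ and $|\Qq_x(x_i-x)|\le Ch^2$. By Lemma~\ref{lem:fit}(ii), $|D^ap_i|\le C_ah^{2-a}$ for $|u|\le Ah$ and all $a$. Together with \eqref{eq:rho}, this yields
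\[
\big|D^a\big(F(y)-\Qq_x(y-x)\big)\big|\le C_ah^{2-a},\qquad\Big|D^a\Big(\sum_i\rho_iQ_i-\Qq_x\Big)\Big|\le C_ah^{1-a}.
\]
The spectral projection is a smooth function of a symmetric matrix near $\Qq_x$. Hence $Q$ is smooth and $|D^a(Q-\Qq_x)|\le C_ah^{1-a}$. In particular $\Qq_x$ is injective on the range of $Q(y)$. So $\hM$ is locally the zero set of $H=\Qq_xQF$, and
\begin{equation}\label{eq:H}
\big|D^a\big(H(y)-\Qq_x(y-x)\big)\big|\le C_ah^{2-a},\qquad a\ge0 .
\end{equation}

Write $y=\psi_x(hv)+hw$, with $v\in T_x\M$, $|v|<4A$ and $w\in T_x\M^\perp$. Every point of $B(x,4Ah)$ has this form. Put $G(v,w)=H(y)/h$. By \eqref{eq:H}, $G=w+O(h)$, so every zero has $|w|\le Ch$. The points with $|w|<1$ all lie in $U$. On that region $\partial_wG=\Id+O(h)$, and both $G$ and $\partial_wG$ are bounded in $C^s$. The map $w\mapsto w-G(v,w)$ is therefore a contraction of $\{|w|\le1/2\}$, and there is exactly one zero $w(v)$. It is smooth in $v$, and implicit differentiation gives $\|w\|_{C^s}\le C$.

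For $y\in\M\cap B(x_i,6h)$ we have $F_i(y)=(\gamma_i-p_i)(P_i(y-x_i))$. Lemma~\ref{lem:fit}(iii), with $f=\gamma_i$ and $r=s$, and the chain rule give $\|G(\cdot,0)\|_{C^s}\le Ch^{s-1}$. Finally,
\[
w(v)=-\Big(\int_0^1\partial_wG(v,\theta w(v))\,d\theta\Big)^{-1}G(v,0),
\]
and the inverse matrix is bounded in $C^s$. Thus $\|w\|_{C^s}\le Ch^{s-1}$. Take $\hat\gamma_x(u)=\gamma_x(u)+h\,w(u/h)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:geo}]
We have $\sum_j\ell_{ij}=1$ and $\ell_{ij}(0)=\delta_{ij}$. With \eqref{eq:rho}, these give the claims about $a_j$. On $B(x_i,h/4)$ we have $QF=F_i$, which gives the description of $\hM$ there.

By Lemma~\ref{lem:graph}, $\hM$ is a smooth submanifold within distance $Ch^s$ of $\M$. The definition of $\mathcal C(s,L)$ implies $|\Qq_x(y-x)|\le C|y-x|^2$ for all $x,y\in\M$. By \cite[Theorem 4.18]{Fe59}, $\M$ therefore has reach at least $c$. So $\pi$ is smooth near $\hM$, and its fiber in $\hM$ over $x$ is the single point $\Phi(x)=x+\hat\gamma_x(0)$.

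At this point $D\pi=(\Id-S)^{-1}\Pp_x$, where $S$ is the shape operator of $\M$ in the direction $\hat\gamma_x(0)$, and $\|S\|\le Ch^s$. Thus $\pi|_{\hM}$ is a bijective local diffeomorphism, and
\[
D\Phi_xv=(\Id-S)v+D\hat\gamma_x(0)(\Id-S)v .
\]
The two summands are orthogonal, and $\|D\hat\gamma_x(0)\|\le Ch^{s-1}$. Hence $|D\Phi_xv|^2=(1+O(h^s)+O(h^{2s-2}))|v|^2$. Since $2s-2\ge s$, this proves \eqref{eq:Phi}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:d}]
(a) Let $f$ be a scalar function with $\|f\|_{C^r}\le1$. Put $f_h=\sum_ja_jf(x_j)$ on $U$, and $f_i(u)=f(x_i+u+\gamma_i(u))$. For $y\in\M$,
\[
f_h(y)-f(y)=\sum_i\rho_i(y)\Big(\sum_j\ell_{ij}f_i(u_{ij})-f_i\Big)(P_i(y-x_i)).
\]
Lemma~\ref{lem:fit}(iii) and \eqref{eq:rho} give $|\Pp_x\nabla f_h(x)-\nabla_\M f(x)|\le Ch^{r-1}$.

On $B(x,h)\subset U$ we have $f_h-f(x)=\sum_ja_j\,(f(x_j)-f(x))$, and only nodes within $Ch$ of $x$ contribute. So $|\nabla f_h|\le C$ and $|D^2f_h|\le C/h$ there. Lemma~\ref{lem:graph} gives $|\hat x-x|\le Ch^s$ and $\|\hP_{\hat x}-\Pp_x\|\le Ch^{s-1}$. Consequently
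\[
\big|\hP_{\hat x}(\nabla f_h(\hat x)\wedge e_I)-\Pp_x(\nabla_\M f(x)\wedge e_I)\big|\le Ch^{r-1}+Ch^{s-1}.
\]
Apply this to the components $W_I$, sum over $I$, and use \eqref{eq:dW}.

(b) Constants may now depend on $\M$. Let $\delta=c_1(\log N/N)^{1/d}$. In a fixed chart choose at least $c\delta^{-d}$ disjoint balls $B(z_i,\delta)$. For small $c_1$, each has probability $\pi_i\le\log N/(2N)$. Let $Z$ be the number of these balls that contain no sample point. Then $\mathbb EZ\ge c\delta^{-d}N^{-3/4}\to\infty$. Since $(1-\pi_i-\pi_j)^N\le(1-\pi_i)^N(1-\pi_j)^N$, we have $\operatorname{Var}Z\le\mathbb EZ$. Hence $Z\to\infty$ in probability.

Take a smooth $\phi$ supported in the open unit ball with $\nabla\phi(0)=e_d$, take independent uniform signs $\sigma_i$, and put
\[
W_\sigma=c_2\delta^r\sum_i\sigma_i\,\phi\Big(\frac{u-z_i}\delta\Big)\,du_1\wedge\dots\wedge du_k .
\]
For small $c_2$ we have $\|W_\sigma\|_{C^r}\le1$. The two possible values of $\dd W_\sigma(z_i)$ are at least $2c_3\delta^{r-1}$ apart. Given the data, the signs of the empty balls remain independent and uniform. So the probability, averaged over $\sigma$, of a uniform error less than $c_3\delta^{r-1}$ is at most $\mathbb E\,2^{-Z}$, which tends to zero.
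\end{proof}

\section{Proof of Theorem \ref{thm:spec}}\label{app:spec}

We first compare $\M$ with $\hM$, and then $\hM$ with the matrix. Unmarked norms are $L^2$ norms or operator norms.

\subsection{Changes of metric}

The next lemma uses no derivatives of the perturbation. Part (b) is needed in Appendix~\ref{app:lower}.

\begin{lem}\label{lem:metric}
Let $g$ be a smooth metric on a closed $d$-manifold, and let $R=(1+\Delta_g)^{-1}$ on $k$-forms.
\begin{enumerate}
\item[(a)] Let $g'$ be a smooth metric with $|g'-g|_g\le\tau\le c(d)$, and let $R'=(1+\Delta_{g'})^{-1}$. Then $\|R'-R\|\le C(d)\tau$, and $|(1+\lambda_l(g'))^{-1}-(1+\lambda_l(g))^{-1}|\le C(d)\tau$ for all $l$.
\item[(b)] Let $g_N=g+\tau_N\xi_N$ be smooth metrics, where $0<\tau_N\to0$ and the tensors $\xi_N$ are uniformly bounded and tend to $0$ weakly in $L^2$. Then $\lambda_l(g_N)=\lambda_l(g)+o(\tau_N)$ for each $l$.
\end{enumerate}
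\end{lem}
\begin{proof}
(a) The $L^2$ product of $g'$ is $\ip{\Theta\,\cdot}{\cdot}$, where $\Theta=\Id+O(\tau)$ is a symmetric bundle map depending smoothly and pointwise on $g'$. For pairs $z=(\alpha,u)$ and $\zeta=(\beta,v)$ of smooth forms of degrees $k-1$ and $k$, set
\begin{align*}
\mathcal B(z,\zeta)&=\ip\alpha\beta-\ip u{\dd\beta}+\ip{\dd\alpha}v+\ip{\dd u}{\dd v}+\ip uv,\\
\|z\|_*^2&=\|\alpha\|^2+\|\dd\alpha\|^2+\|u\|^2+\|\dd u\|^2 .
\end{align*}
The choice $\zeta=(\alpha,u+\dd\alpha)$ gives $\mathcal B(z,\zeta)=\|z\|_*^2+\ip u{\dd\alpha}\ge\frac12\|z\|_*^2$ and $\|\zeta\|_*\le2\|z\|_*$. Therefore
\begin{equation}\label{eq:infsup}
\|z\|_*\le4\sup_{\zeta\ne0}\mathcal B(z,\zeta)/\|\zeta\|_* .
\end{equation}
For smooth $f$, the pair $z_f=(\dd^*Rf,Rf)$ satisfies $\mathcal B(z_f,\zeta)=\ip fv$. Define $\mathcal B'$ and $z_f'$ in the same way from $g'$. Then \eqref{eq:infsup} for $g'$ gives $\|z_f'\|_*\le C\|f\|$. Since $\dd$ does not depend on the metric, $|(\mathcal B-\mathcal B')(z,\zeta)|\le C\tau\|z\|_*\|\zeta\|_*$. Moreover,
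\begin{equation}\label{eq:diff}
\mathcal B(z_f'-z_f,\zeta)=(\mathcal B-\mathcal B')(z_f',\zeta)+\ip{(\Theta-\Id)f}v .
\end{equation}
By \eqref{eq:infsup}, $\|z_f'-z_f\|_*\le C\tau\|f\|$, and so $\|R'-R\|\le C\tau$. The operator $\widetilde R=\Theta^{1/2}R'\Theta^{-1/2}$ is self-adjoint for $g$, has the same eigenvalues as $R'$, and satisfies $\|\widetilde R-R\|\le C\tau$. The min-max principle completes (a).

(b) Take $g'=g_N$ and $\tau=\tau_N$. The map $(\Theta-\Id)/\tau$ is a fixed pointwise linear function of $\xi_N$, up to $O(\tau)$, so it tends weakly to zero. Fix smooth $f,\tilde f$ and take $\zeta=(-\dd^*R\tilde f,R\tilde f)$. Then $\mathcal B((\alpha,u),\zeta)=\ip u{\tilde f}$ for all $(\alpha,u)$, so \eqref{eq:diff} gives
\[
\ip{(R'-R)f}{\tilde f}=(\mathcal B-\mathcal B')(z_f,\zeta)+\ip{(\Theta-\Id)f}{R\tilde f}+O(\tau^2)=o(\tau).
\]
Also $\widetilde R=R'+\frac12\big((\Theta-\Id)R-R(\Theta-\Id)\big)+O(\tau^2)$. Hence $\ip{(\widetilde R-R)f}{\tilde f}=o(\tau)$.

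Put $\mu=(1+\lambda_l(g))^{-1}$. On the span of the first $l$ eigenforms of $g$ we get $\ip{\widetilde Rf}f\ge(\mu-o(\tau))\|f\|^2$. If $f$ is orthogonal to the first $l-1$ eigenforms, write $f=f_0+f_1$, where $f_0$ is its projection onto the finite-dimensional space $\ker(R-\mu)$. With $\kappa>0$ the gap in the spectrum of $R$ below $\mu$,
\[
\ip{(\widetilde R-\mu)f}f\le-\kappa\|f_1\|^2+o(\tau)\|f_0\|^2+C\tau\|f_1\|\|f\|\le o(\tau)\|f\|^2 .
\]
By min-max, the $l$-th largest eigenvalue of $\widetilde R$ is $\mu+o(\tau)$.
\end{proof}

\subsection{Approximation on the reconstructed manifold}

Let $\hat\Delta$ be the Hodge Laplacian of $\hM$, and let $\mathcal V$ be the span of the $\varphi_\alpha$. On $k$-forms on $\hM$, put $\mathcal A(u,v)=\ip uv+\ip{\dd u}{\dd v}+\ip{\dd^*u}{\dd^*v}$.

\begin{lem}\label{lem:ell}
Every smooth $k$-form $W$ on $\hM$ satisfies $\|W\|_{\mathcal A}\le C\|W\|_{H^1}$, and $\|W\|_{H^r}\le C\|(1+\hat\Delta)^{r/2}W\|$ for $0\le r\le s-1$.
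\end{lem}
\begin{proof}
By Lemma~\ref{lem:graph}, $\hM$ is locally a graph with bounded $C^s$ norm. So its second fundamental form and curvature have bounded covariant derivatives up to order $s-2$, and the forms $\hP e_I$ have bounded covariant derivatives up to order $s-1$. Now $W=\sum_IW_I\hP e_I$ gives the first claim, and $W_I=\ip W{\hP e_I}$ gives $\|W\|_{H^r}\le C\sum_{a\le r}\|\nabla^aW\|$.

Let $\mathcal D=\dd+\dd^*$, extended to tensor-valued forms as a twisted Dirac operator. By the Bochner identity \cite[Theorem II.8.2]{LM89}, $\mathcal D^2-\nabla^*\nabla$ is a bundle map bounded by a multiple of the curvature. The commutator $\mathcal D\nabla^aW-\nabla^a\mathcal DW$ is a sum of contractions of $\nabla^b\mathrm{Rm}\otimes\nabla^{a-1-b}W$ with $b\le a-1$. So, for $a\le s-2$ and forms of any degrees,
\[
\|\nabla^{a+1}W\|\le\|\mathcal D\nabla^aW\|+C\|\nabla^aW\|\le\|\nabla^a\mathcal DW\|+C\sum_{b\le a}\|\nabla^bW\| .
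\]
Induction gives $\sum_{a\le r}\|\nabla^aW\|\le C\sum_{a\le r}\|\mathcal D^aW\|$. Since $\mathcal D^2=\hat\Delta$ on forms, the second claim follows.
\end{proof}

\begin{lem}\label{lem:app}
For $1\le r\le s-1$ and every smooth $k$-form $W$ on $\hM$, some $v\in\mathcal V$ satisfies $\|W-v\|_{H^1}\le Ch^{r-1}\|W\|_{H^r}$.
\end{lem}
\begin{proof}
By Lemmas~\ref{lem:fit}(i) and~\ref{lem:graph}, $\hM$ contains a graph $\Omega_i$ over $\{|u|<2Ah\}\subset V_i$, with slope $O(h)$ and bounded $C^s$ norm, and $\Omega_i\supset\hM\cap B(x_i,2Ah)$. Put $\nu_i=\|W\|_{H^r(\Omega_i)}$. The $\Omega_i$ have bounded overlap, so $\sum_i\nu_i^2\le C\|W\|_{H^r}^2$.

The Bramble--Hilbert lemma \cite[Lemma 4.3.8]{BS08} gives a $\bigwedge^k\R^n$-valued polynomial $T_i$ of degree at most $r-1$ in the coordinate $u=P_i(y-x_i)$ such that
\begin{equation}\label{eq:BH}
\|W-T_i\|_{H^a(\Omega_i)}\le Ch^{r-a}\nu_i,\qquad0\le a\le r.
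\end{equation}
In particular $\|T_i\|_{H^r(\Omega_i)}\le C\nu_i$. Each coordinate derivative of $T_i$ is a polynomial, so $\|T_i\|_{C^r(\Omega_i)}\le Ch^{-d/2}\nu_i$.

Taylor's formula and equivalence of norms on polynomials show that every $C^r$ function $\phi$ on $B(0,h)\subset\R^d$ satisfies
\[
h^{d/2}|\phi(0)|\le C\|\phi\|_{L^2}+Ch^{d/2+r}\sup|D^r\phi| .
\]
For $j\in\mathcal N_i$, apply this to $\phi=\hP T_j-T_i$ on the part of $\Omega_j$ above $B(0,h)$, which lies in $\Omega_i$. Since $\hP W=W$, we have $\phi=\hP(T_j-W)+(W-T_i)$, so \eqref{eq:BH} bounds the first term. For the second, $\hP$ and the changes of coordinates are bounded in $C^{s-1}$. With $w_j=\hP_{x_j}T_j(x_j)$ we obtain
\begin{equation}\label{eq:wj}
h^{d/2}|w_j-T_i(x_j)|\le Ch^r(\nu_i+\nu_j).
\end{equation}
Polynomial reproduction gives, on $\hM$,
\[
\sum_ja_jw_j-W=\sum_i\rho_i\Big(\sum_{j\in\mathcal N_i}\ell_{ij}\,\big(w_j-T_i(x_j)\big)+T_i-W\Big).
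\]
By \eqref{eq:rho}, \eqref{eq:BH}, \eqref{eq:wj} and Lemma~\ref{lem:fit}(ii), the $i$-th summand has $H^1$ norm at most $Ch^{r-1}\sum_{j\in\mathcal N_i}\nu_j$. By bounded overlap, the whole sum has $H^1$ norm at most $Ch^{r-1}\|W\|_{H^r}$. As $\hP$ is bounded on $H^1$, we may take $v=\hP\sum_ja_jw_j\in\mathcal V$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spec}]
Let $\hat R=(1+\hat\Delta)^{-1}$, and let $\Pi$ be the $\mathcal A$-orthogonal projection onto $\mathcal V$. Let $E$ be the span of the eigenforms of $\hat\Delta$ with eigenvalue at most $2\Lambda+1$. Lemmas~\ref{lem:ell} and~\ref{lem:app}, with $r=s-1$ and with $r=2$, give
\[
\|u-\Pi u\|_{\mathcal A}\le Ch^{s-2}\|u\|\quad(u\in E),\qquad\|\hat Rf-\Pi\hat Rf\|_{\mathcal A}\le Ch\|f\|\quad(f\text{ smooth}).
\]
We have $\ip f{u-\Pi u}=\mathcal A(\hat Rf-\Pi\hat Rf,u-\Pi u)$. Take first $f=u-\Pi u$, and then $f=u$, noting that $\hat Ru\in E$. This gives
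\begin{equation}\label{eq:ritz}
\|u-\Pi u\|\le Ch^{s-1}\|u\|,\qquad|\ip u{u-\Pi u}|\le Ch^{2s-4}\|u\|^2\qquad(u\in E).
\end{equation}

(a) The numbers $1+\hat\lambda_l$ are the min-max values of $\mathcal A$ on $\mathcal V$, so $\hat\lambda_l\ge\lambda_l(\hM)$. By \eqref{eq:Phi}, Lemma~\ref{lem:metric}(a) applies to $g'=\Phi^*\hat g$ with $\tau=Ch^s$. If $\min\{\lambda_l,\hat\lambda_l\}\le\Lambda$, it follows that
\[
\lambda_l(\hM)\le\Lambda+1,\qquad|\lambda_l(\hM)-\lambda_l|\le Ch^s .
\]
Let $u$ be a unit vector in the span of the first $l$ eigenforms of $\hat\Delta$. Then $\|\Pi u\|_{\mathcal A}^2\le1+\lambda_l(\hM)$, and $\|\Pi u\|^2\ge1-Ch^{2s-4}$ by \eqref{eq:ritz}. So $\Pi$ maps this span onto an $l$-dimensional subspace of $\mathcal V$, and min-max gives $\hat\lambda_l\le\lambda_l(\hM)+Ch^{2s-4}$. Since $s\ge4$, we have $2s-4\ge s$, and (a) follows.

(b) Put $\mu=(1+\lambda)^{-1}$ and $\tilde\omega=\pi^*\omega$. By \eqref{eq:Phi}, the arrays $\tilde\omega\circ\Phi$ and $\omega$ differ pointwise by at most $Ch^{s-1}|\omega|$. Lemma~\ref{lem:metric}(a) gives $\|(\hat R-\mu)\tilde\omega\|\le Ch^s$. Let $u$ be the $L^2$ projection of $\tilde\omega$ onto $E$. On $E^\perp$ we have $\mu-\hat R\ge(2+2\Lambda)^{-1}$, and therefore
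\[
\|u-\tilde\omega\|+\|(\hat R-\mu)u\|\le Ch^s .
\]
Applying \eqref{eq:ritz} to $\hat Ru\in E$, we get $\|(\Pi\hat R-\mu)u\|\le Ch^{s-1}$.

The operator $\Pi\hat R$ vanishes on the $L^2$-orthogonal complement of $\mathcal V$ and multiplies $\hat\omega_l$ by $(1+\hat\lambda_l)^{-1}$. Both $0$ and the numbers $(1+\hat\lambda_l)^{-1}$ with $|\hat\lambda_l-\lambda|\ge\eta$ are at distance at least $c\eta$ from $\mu$. So the $L^2$ projection $v$ of $u$ onto the span of the remaining $\hat\omega_l$ satisfies $\|u-v\|\le Ch^{s-1}/\eta$. The triangle inequality completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We construct two priors on $\mathcal U_\varepsilon$ that produce almost the same data and different eigenvalues. Constants may depend on $\M_0,s,l,\varepsilon$. Fix an integer $K>2s/(d\varepsilon)$, and put
\[
\delta=N^{-(1+2/K)/d},\qquad\tau=c_0\delta^s ,
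\]
where $c_0>0$ is a small constant. Then $N^{-s/d-\varepsilon}=o(\tau)$.

\subsection{The two priors}

For $0\le a\le K$, let $t_a=1+a\varepsilon/(4K)$ and $w_a=Z^{-1}(-1)^a\binom Ka/t_a$, where $Z>0$ is chosen so that $\sum_a|w_a|=1$. A $K$-th finite difference annihilates polynomials of degree less than $K$, so
\begin{equation}\label{eq:moments}
\sum_aw_at_a^p=0,\qquad1\le p\le K .
\end{equation}
On the other hand,
\[
\beta:=\sum_aw_a=Z^{-1}\int_0^\infty e^{-z}\big(1-e^{-z\varepsilon/(4K)}\big)^K\,dz>0 .
\]

Choose a maximal $\delta$-separated set $\{z_i\}\subset\M_0$ for the geodesic distance, with Voronoi cells $Y_i$. Each $Y_i$ lies between the geodesic balls of radii $\delta/2$ and $\delta$ about $z_i$, and there are at most $C\delta^{-d}$ cells. Choose smooth functions $\phi_i$, supported within distance $\delta/3$ of $z_i$, with $\int\phi_i=\Vol(Y_i)$ and $|\nabla^a\phi_i|\le C\delta^{-a}$ for $a\le s$.

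Under the prior $\mathbb P_\pm$, the pairs $(\theta_i,\sigma_i)$ are independent, and each equals $(t_a,\pm\operatorname{sign}w_a)$ with probability $|w_a|$. Thus $\mathbb E_\pm\sigma_i=\pm\beta$. Split the position vector of $\M_0$ into its tangent and normal parts, $x=x^\top+x^\perp$, and define
\[
f_\sigma=\sum_i\sigma_i\phi_i,\qquad\Psi_\sigma(x)=x+\tau f_\sigma(x)\,x^\perp,\qquad\M_\sigma=\Psi_\sigma(\M_0).
\]
The sampling law is the image under $\Psi_\sigma$ of the probability measure on $\M_0$ with density proportional to $\sum_i\theta_i\mathbf 1_{Y_i}$. We have $\|\Psi_\sigma-\mathrm{id}\|_{C^s}\le Cc_0$, $\|\Psi_\sigma-\mathrm{id}\|_{C^1}\to0$, and $1\le\theta_i\le1+\varepsilon/4$. So, for small $c_0$ and large $N$, both priors are supported in $\mathcal U_\varepsilon$.

\begin{lem}\label{lem:tv}
The laws of the $N$ sample points under the two priors are at total variation distance $o(1)$.
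\end{lem}
\begin{proof}
Let $\mu_i=2N\Vol(Y_i)/\Vol(\M_0)\le CN^{-2/K}$. Given the parameters, draw independent Poisson numbers $n_i$ with means $\mu_i\theta_i$, place $n_i$ uniform points in $Y_i$, and apply $\Psi_\sigma$. The total number of points is Poisson with mean at least $2N$, so it is at least $N$ with probability $1-o(1)$, uniformly in the parameters. On that event, $N$ of the points chosen in random order form an independent sample from the required law.

On $Y_i$ the map $\Psi_\sigma$ depends only on $\sigma_i$. The points are therefore produced from the independent pairs $(n_i,\sigma_i\mathbf 1_{n_i\ge1})$ by the same random procedure under both priors, and it suffices to compare the laws of these pairs. The event $n_i=0$ has the same probability under both priors. For $p\ge1$ and either sign $\sigma$, the two probabilities of $\{n_i=p,\ \sigma_i=\sigma\}$ differ, up to sign, by
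\[
\sum_aw_ae^{-\mu_it_a}\frac{(\mu_it_a)^p}{p!}=\sum_{j\ge0}\frac{(-1)^j\mu_i^{p+j}}{p!\,j!}\sum_aw_at_a^{p+j}.
\]
By \eqref{eq:moments}, only the terms with $p+j>K$ remain. Since $t_a\le2$, the absolute values sum over $p\ge1$ to at most $\sum_{j>K}(4\mu_i)^j/j!\le C\mu_i^{K+1}$. Summing over the cells gives at most $CN^{1+2/K}N^{-2(K+1)/K}=C/N$.
\end{proof}

\subsection{Separation of the eigenvalues}

\begin{lem}\label{lem:sep}
Under $\mathbb P_\pm$, the quotient $(\lambda_l(\M_\sigma)-\lambda_l(\M_0))/\tau$ tends in probability to $\mp2\beta\lambda_l(\M_0)$.
\end{lem}
\begin{proof}
Put $\kappa=\pm\beta$. For a Lipschitz function $\zeta$,
\[
\int f_\sigma\zeta=\sum_i\sigma_i\Vol(Y_i)\zeta(z_i)+O(\delta).
\]
The sum has mean $\kappa\int\zeta+O(\delta)$ and variance $O(\delta^d)$. The $f_\sigma$ are uniformly bounded, and on bounded subsets of $L^2$ the weak topology is metrized by countably many Lipschitz test functions. So there are sets $\Sigma_N$ of sign patterns, with $\mathbb P_\pm(\Sigma_N)\to1$, such that $f_{\sigma_N}\to\kappa$ weakly for every choice of $\sigma_N\in\Sigma_N$. It suffices to prove the limit along each such sequence. Write $f_N=f_{\sigma_N}$.

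Let $g$ be the metric of $\M_0$, and let $b(v,v')=\ip{\partial_vx^\perp}{v'}+\ip v{\partial_{v'}x^\perp}$. Since $x^\perp$ is normal, the terms linear in $\tau\,\dd f_N$ drop out at first order, and the metric induced by $\Psi_{\sigma_N}$ is
\[
g_N=g+\tau f_Nb+O(\tau^2\delta^{-2})=g+\tau f_Nb+o(\tau),
\]
uniformly on $\M_0$. Here we used $s\ge3$.

Differentiating $x=x^\top+x^\perp$ gives $2g=\mathcal L_{x^\top}g+b$, where $\mathcal L$ is the Lie derivative. Let $\Xi_N$ be the flow of $x^\top$ at time $\kappa\tau$. Then
\[
g_N':=e^{-2\kappa\tau}\,\Xi_N^*g_N=g+\tau\,(f_N\circ\Xi_N-\kappa)\,b+o(\tau),
\]
again uniformly. Since $\Xi_N\to\mathrm{id}$ in $C^1$, a change of variables shows that $f_N\circ\Xi_N\to\kappa$ weakly. By Lemma~\ref{lem:metric}(b), $\lambda_l(g_N')=\lambda_l(g)+o(\tau)$. Eigenvalues are invariant under pullback and scale inversely with the metric, so
\[
\lambda_l(g_N)=e^{-2\kappa\tau}\lambda_l(g_N')=(1-2\kappa\tau)\lambda_l(g)+o(\tau).\qedhere
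\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Given an estimator $\tilde\lambda$, choose $\mathbb P_+$ if $\tilde\lambda<\lambda_l(\M_0)$, and choose $\mathbb P_-$ otherwise. By Lemma~\ref{lem:tv}, the two error probabilities of this test have sum at least $1-o(1)$. By Lemma~\ref{lem:sep}, outside an event of probability $o(1)$, an error of the test forces
\[
|\tilde\lambda-\lambda_l(\M_\sigma)|\ge\beta\lambda_l(\M_0)\,\tau>N^{-s/d-\varepsilon}
\]
for large $N$. So under one of the two priors this inequality has probability at least $\frac12-o(1)$, where the $o(1)$ does not depend on $\tilde\lambda$. The supremum over $\mathcal U_\varepsilon$ is at least this average.
\end{proof}

\end{document}
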